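# Model Selection for Generalized Estimating Equations Under Unknown Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract:** With time-dependent covariates, a marginal mean model justifies only the estimating equations that pair a residual with covariates from the same visit. The other equations, which make a working correlation useful, may be false because of feedback. We show that they can nevertheless be used for model selection. We propose a separation criterion and prove that it selects no false covariate, with probability tending to one, whatever the feedback. This holds for a fixed cluster size, sub-Gaussian data, a smooth link, inverse Hessians with bounded absolute row sums, and $s^4\log^2p+\log^5p=o(n)$, where $s$ of the $p$ covariates are active. We then consider the Gaussian linear model with independent and identically distributed covariate trajectories, local feedback, and signals at least of order $(\log p/n)^{1/2}$. For every configuration of signals and feedback in this model, we find the critical number of clusters with its exact constant. The criterion is consistent above this number. Below it, every selector fails if it treats the covariates symmetrically and is protected against feedback.

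**Key words and phrases:** feedback, generalized estimating equation, model selection consistency, sharp threshold, single linkage, time-dependent covariate.

## 1. Introduction

Longitudinal studies now record many covariates at every visit, and a basic task is to find those that enter the marginal mean. The generalized estimating equation (GEE) of Liang and Zeger (1986) fits this mean without a likelihood. Pan (2001) and Wang and Qu (2009) developed information criteria for it. Wang, Zhou and Qu (2012) studied penalized GEE, and Fang, Ning and Li (2020) studied high-dimensional tests. Wu, Gao and Carroll (2023) proved that a criterion based on a quadratic form of the residuals is consistent when $p^5\log p=o(n)$, for any working correlation. Their simulations show that a good working correlation improves the selection.

This robustness requires the mean model to hold given the whole covariate history. Pepe and Anderson (1994) pointed out that the requirement can fail when covariates change over time. For example, depression at one visit may affect income at the next. A nondiagonal working correlation can then give an inactive covariate a nonzero limiting coefficient. Working independence remains valid, but it can be very inefficient (Fitzmaurice, 1995). We use the word *feedback* for any such violation, including lagged covariate effects.

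The usual remedy is to decide first which moment conditions hold (Andrews and Lu, 2001; Lai and Small, 2007; Lalonde, Wilson and Yin, 2014). Hasan et al. (2026) give a recent selection criterion for this setting, and Fan and Liao (2014) treat high-dimensional endogeneity when valid instruments are available. A preliminary test, however, misses small violations that still distort later inference (Guggenberger, 2010). For confidence intervals, Armstrong and Kolesár (2021) show that there is little scope for adapting to an unknown violation. It may therefore seem that a selector must either risk false selections or forgo the doubtful equations.

In this paper we show that it can avoid both. We represent each covariate by a point whose coordinates are its sample moments, trusted and doubtful alike. We discard every covariate that can be joined, by short steps through other points, to a point whose trusted moments are near zero. No moment condition is tested, and no variance or correlation is estimated. There are three results.

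1. Under the regularity conditions of Section 2.2, the rule makes no false selection with probability tending to one, under arbitrary feedback. The reason is a property of sample means that holds under any dependence between them: each is connected to its own expectation by a chain of the others.
2. The same rule gains from any doubtful equation that happens to be accurate.
3. In a Gaussian linear model with independent covariate trajectories and local feedback, the rule attains the exact critical sample size for every configuration with signals at least of order $(\log p/n)^{1/2}$. This gives the price of protection against feedback. With equal signals, no feedback and $s\le p/2$, the price is zero whenever the true correlation improves efficiency by a factor of at most four.

The closest ideas known to us are screen and clean (Wasserman and Roeder, 2009) and the two-dimensional false discovery procedure of Yi et al. (2021). The first validates a screened model on held-out data, which costs little when the logarithm of its size is $o(\log p)$. The second combines a valid statistic with a possibly biased one to control the false discovery rate. We study exact recovery, and the numbers of signals and of covariates with feedback may both be powers of $p$.

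The threshold $(2\log p)^{1/2}+(2\log s)^{1/2}$ for a correctly specified Gaussian sequence model is known; see Butucea et al. (2018) and Gao and Stoev (2020). Single linkage is classical (Hartigan, 1981). Our resampling argument is related to the perturbation method that Chatterjee (2014) uses to find multiple peaks of Gaussian fields. To our knowledge, the connectedness lemma and the critical sample size under feedback are new.

Section 2 introduces the criterion and states the results. Section 3 evaluates the critical sample size in examples, and Section 4 concludes. The proofs are in the Appendix.

## 2. Model Selection Under Unknown Feedback

### 2.1 Generalized Estimating Equations

We observe $n$ independent and identically distributed clusters of fixed size $m$. At visit $t$, cluster $i$ has response $Y_{it}$ and covariates $X_{it}\in\mathbb R^p$. The marginal model is

$$E(Y_{it}\mid X_{it})=\mu(X_{it}^T\beta),\qquad t=1,\dots,m, \tag{2.1}$$

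where $\mu$ is a known inverse link. Let $\epsilon_{it}=Y_{it}-\mu(X_{it}^T\beta)$. The true model is $T=\{j:\beta_j\ne0\}$, and its size $s$ satisfies $1\le s<p$. Model (2.1) implies $E(X_{it}\epsilon_{it})=0$. It does not imply $E(X_{it'}\epsilon_{it})=0$ for $t'\neq t$.

The distribution may change with $n$. We write $|\cdot|$ for the Euclidean or Frobenius norm and for the size of a set, and $|\cdot|_1$ and $|\cdot|_\infty$ for entrywise norms. The $j$th unit vector is $e_j$, and $\mathbf 1$ is the vector of ones. Put

$$u=(\log p/n)^{1/2},\qquad \omega=\max(2,\log\log p),\qquad g(k)=(2\log k)^{1/2}.$$

### 2.2 Trusted and Doubtful Moments

**Assumption 1.** *As $n\to\infty$, $p\to\infty$ and $s^4\log^2p+\log^5p=o(n)$.*

**Assumption 2.** *For a constant $K$, the derivative $\mu'$ takes values in $[0,K]$ and is $K$-Lipschitz, $|\beta|_\infty\le K$, and every $X_{itj}$ and $\epsilon_{it}$ has sub-Gaussian norm at most $K$.*

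**Assumption 3.** *Each $H_t=E\{\mu'(X_{it}^T\beta)X_{it}X_{it}^T\}$ is invertible, and $\max_j|H_t^{-1}e_j|_1\le K$.*

The identity, logit and probit links are covered. Nothing is assumed about the dependence between visits.

We remove the effect of the other covariates by standard debiasing (van de Geer et al., 2014; Cai, Liu and Luo, 2011). The first $n_0=\lceil n/\omega\rceil$ clusters form a pilot sample. With $\Psi'=\mu$ and $\lambda=\omega u$, let $\tilde\beta$ minimize the working independence Lasso objective

$$n_0^{-1}\sum_{i\le n_0}\sum_t\{\Psi(X_{it}^Tb)-Y_{it}X_{it}^Tb\}+\lambda|b|_1 .$$

Let $\hat H_t(b)=n_0^{-1}\sum_{i\le n_0}\mu'(X_{it}^Tb)X_{it}X_{it}^T$. Let $\theta_{jt}$ minimize $|\theta|_1$ subject to $|\hat H_t(\tilde\beta)\theta-e_j|_\infty\le u^{1/2}$. A minimizer that does not exist is replaced by zero.

For each of the other $n_1=n-n_0$ clusters, define the partial residual $r_{ijt}$ and an $m\times m$ array $\xi_{ij}$ by

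$$r_{ijt}=Y_{it}-\mu(X_{it}^T\tilde\beta)+\mu'(X_{it}^T\tilde\beta)X_{itj}\tilde\beta_j,\qquad \xi_{ij}[t,t']=r_{ijt}\,\theta_{jt'}^TX_{it'} . \tag{2.2}$$

The diagonal entries are *trusted*, and a superscript $0$ denotes this subvector. The other entries are *doubtful*.

The user may append a fixed number of further doubtful coordinates. An example is the contribution of cluster $i$ to a one-step estimator of $\beta_j$ under a working correlation or a working likelihood. These coordinates may be any functions of the cluster and the pilot sample. We require only that their sub-exponential norms given the pilot sample be at most $K$, with probability tending to one.

Regard $\xi_{ij}$ as a vector of fixed length $d$, and put

$$Z_j=n_1^{-1}\sum_{i>n_0}\xi_{ij},\qquad \zeta_j=E(Z_j\mid\text{pilot}).$$

**Lemma 1.** *Under Assumptions 1–3, with probability tending to one, the pilot sample is such that the following hold conditionally on it.*

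*(a) The coordinates of all $\xi_{ij}$ have uniformly bounded sub-exponential norms, and $E\max_j n_1^{-1}\sum_i|\xi_{ij}-\zeta_j|^2$ is bounded.*

*(b) Uniformly in $j$, $\zeta_j^0=\beta_j\mathbf 1+o(|\beta_j|+u/\omega)$.*

### 2.3 The Separation Criterion

Put $h=u/\omega$ and $R=\omega u$. Let $\Pi$ clip each coordinate of a vector to $[-R,R]$. For a model $S\subseteq\{1,\dots,p\}$, define

$$G(S)=\min\Big\{\min_{j\in S,\,k\notin S}|\Pi Z_j-\Pi Z_k|,\ \ \tfrac12\min_{j\in S}|\Pi Z_j^0|\Big\}, \tag{2.3}$$

where an empty minimum is infinite. We select the largest model $\hat S$ with $G(\hat S)>h$.

No search over models is needed. Join $j$ and $k$ by an edge when $|\Pi Z_j-\Pi Z_k|\le h$, and call $j$ a *seed* when $|\Pi Z_j^0|\le2h$. Then $G(S)>h$ exactly when $S$ is a union of connected components without seeds. Thus $\hat S$ is the union of all such components.

The step $h$ is of smaller order than the usual threshold $u$, so many inactive covariates may fail to be seeds. The next lemma shows why they are still discarded.

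**Lemma 2.** *Let $(\xi_{ij})_{j\le q}$, $i=1,\dots,N$, be independent copies of any collection of $q$ random vectors in $\mathbb R^d$ with finite variances. Let $Z_j$ be their sample means and $\zeta_j$ their expectations, and put*

$$v^2=N^{-2}E\max_j\sum_i|\xi_{ij}-\zeta_j|^2 .$$

*Let $0<h\le R$. Outside an event of probability at most*

$$C_d\,v\Big\{\frac{(R/h)^{2d+1}}{h}+\frac{(\log 2q)^{1/2}}{R}\Big\}, \tag{2.4}$$

*every $j$ has a chain $j=j_0,j_1,\dots,j_l$ with $|\Pi Z_{j_{a}}-\Pi Z_{j_{a-1}}|\le h$ for all $a$ and $|\Pi Z_{j_l}-\Pi\zeta_j|\le h$. The constant $C_d$ depends only on $d$.*

The lemma involves only second moments, and the dependence across $j$ is arbitrary. Informally, one sample mean can be far from its expectation only when there are enough of them to fill the path in between.

### 2.4 Model Selection Consistency

**Theorem 1.** *Under model (2.1) and Assumptions 1–3,*

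$$\Pr(\hat S\subseteq T)\to1,\qquad \Pr(\hat S=T)-\Pr\{G(T)>h\}\to0 .$$

Theorem 1 has no condition on the signal strength or on the means of the doubtful coordinates. It holds along every sequence of distributions satisfying the assumptions, so it covers feedback too weak to be detected.

We next give conditions for $G(T)>h$. Let $J$ be a set of coordinates that contains the trusted ones, and let a superscript $J$ denote that subvector. Let $L$ and $L_0$ be matrices of fixed dimensions and bounded norms. The selector knows none of $J$, $L$ and $L_0$, so they may be chosen to suit the true distribution. Covariances below are conditional on the pilot sample.

**Theorem 2.** *Suppose that (2.1) and Assumptions 1–3 hold. Suppose also that, for some $\varepsilon>0$, the following hold with probability tending to one.*

*(i) $\max_{k\notin T}|\zeta_k^J|\le Ku$.*

*(ii) $\mathrm{Cov}(L\xi_{ij}^J)\preceq I$ and $\mathrm{Cov}(L_0\xi_{ij}^0)\preceq I$ whenever $|\beta_j|\le R$.*

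*(iii) For all nonempty $A\subseteq T$ and $D\subseteq T^c$,*

$$\max_{j\in A,k\in D}|L(\zeta_j^J-\zeta_k^J)|\ge\frac{g(|A|)+g(|D|)}{n^{1/2}}+\varepsilon u,\qquad \max_{j\in A}|L_0\zeta_j^0|\ge\frac{g(|A|)}{n^{1/2}}+\varepsilon u .$$

*Then $\Pr(\hat S=T)\to1$.*

**Corollary 1.** *Suppose that (2.1) and Assumptions 1–3 hold, and let $b=\min_{j\in T}|\beta_j|$. Let $\varepsilon,\sigma_0,\sigma_1$ be positive constants. Suppose that $\mathrm{Var}(a^T\xi_{ij}^0)\le\sigma_0^2$ whenever $|\beta_j|\le R$, for a bounded vector $a$ with $a^T\mathbf 1=1$. Then $\Pr(\hat S=T)\to1$ in either of the following cases. The moment conditions need hold only with probability tending to one.*

*(a) $n^{1/2}b\ge(1+\varepsilon)\sigma_0\{g(p)+g(s)\}$.*

*(b) Some doubtful coordinate has conditional mean $\beta_j+o(u+|\beta_j|)$ uniformly in $j$, its variance is at most $\sigma_1^2$ whenever $|\beta_j|\le R$, and*

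$$n^{1/2}b\ge(1+\varepsilon)\max\big[\sigma_1\{g(p)+g(s)\},\ \sigma_0g(s)\big].$$

Part (a) holds whatever the feedback. Part (b) says that when a working model is right, the search over $p$ covariates is paid for at its smaller variance. The trusted equations enter only through $\log s$. The same selector has both guarantees.

### 2.5 The Critical Number of Clusters

Let $X_i^{(j)}=(X_{i1j},\dots,X_{imj})^T$ be the trajectory of covariate $j$. Suppose that the trajectories are independent $N(0,\Gamma)$ vectors, where $\Gamma$ has unit diagonal, and that

$$Y_i=\sum_{j=1}^pB_jX_i^{(j)}+\eta_i,\qquad B_j=\beta_jI_m+C_j,\qquad \mathrm{diag}(C_j\Gamma)=0 . \tag{2.5}$$

Here $\eta_i\sim N(0,\Sigma)$ is independent of the covariates. Since $\mathrm{Cov}(Y_{it},X_{itj})=(B_j\Gamma)_{tt}=\beta_j$, model (2.1) holds with the identity link. Conversely, every nondegenerate jointly Gaussian law with these covariates that satisfies (2.1) with this link has the form (2.5). The matrix $C_j$ describes the feedback involving covariate $j$.

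**Assumption 4.** *Model (2.5) holds. For a constant $K$, the eigenvalues of $\Gamma$ and $\Sigma$ lie in $[1/K,K]$, and $u/K\le|\beta_j|\le K$ for $j\in T$. The feedback is local: $\max_j|C_j|\le Ku$ and $\sum_j|C_j|^2\to0$.*

Assumption 4 implies Assumptions 2 and 3, possibly with a larger constant. Local feedback is large enough to matter. Under a working covariance $V$, the population GEE coefficient is $\beta_j+\mathrm{tr}(V^{-1}C_j\Gamma)/\mathrm{tr}(V^{-1}\Gamma)$. For nondiagonal $V$, the bias can exceed the selection threshold.

Call a selector $\check S$, possibly randomized, *protected* if $\Pr(\check S\subseteq T)\to1$ along every sequence satisfying Assumptions 1 and 4. By Theorem 1, $\hat S$ is protected. With $\circ$ denoting the entrywise product, define

$$\|B\|^2=\mathrm{tr}(\Sigma^{-1}B\Gamma B^T),\qquad \mathcal I_1=\mathrm{tr}(\Sigma^{-1}\Gamma),\qquad \mathcal I_0=\mathbf 1^T(\Sigma\circ\Gamma)^{-1}\mathbf 1 .$$

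Without feedback, $\mathcal I_1$ is the information per cluster of GEE with the true covariance. The quantity $\mathcal I_0$ is the information of the best combination of the trusted equations. Put $n^*=\max(n_S,n_P)$, where

$$n_S=\max_{A,D}\frac{\{g(|A|)+g(|D|)\}^2}{\max_{j\in A,k\in D}\|B_j-B_k\|^2},\qquad n_P=\max_{A}\frac{g(|A|)^2}{\mathcal I_0\max_{j\in A}\beta_j^2}, \tag{2.6}$$

and $A$ and $D$ range over the nonempty subsets of $T$ and $T^c$.

**Theorem 3.** *Suppose that Assumptions 1 and 4 hold.*

*(a) If $\liminf n/n^*>1$, then $\Pr(\hat S=T)\to1$.*

*(b) If $\limsup n/n^*<1$, then $\Pr(\check S=T)\to0$ for every protected selector.*

*(c) If $\limsup n/n_S<1$, then $\Pr(\check S=T)\to0$ for every selector, even one that knows the distribution up to the labels of the covariates.*

*In (b) and (c), the probability is averaged over all relabelings of the covariates. The averaging has no effect on a selector that treats the covariates symmetrically.*

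Thus $n_S$ is needed even with a fully known likelihood, and protection against feedback adds exactly one requirement, $n_P$. The separation criterion attains the larger of the two without knowing $\Sigma$, $\Gamma$, $s$ or any $C_j$.

## 3. Examples

We work under Assumptions 1 and 4, with $|\beta_j|=b$ for all $j\in T$. Let $w=(\Sigma\circ\Gamma)^{-1}\mathbf 1$ and $M=\Sigma\,\mathrm{diag}(w)$. Direct calculation gives

$$\mathrm{diag}(M\Gamma)=\mathbf 1,\qquad \|M\|^2=\mathcal I_0,\qquad \mathrm{tr}(\Sigma^{-1}B\Gamma M^T)=w^T\mathrm{diag}(B\Gamma). \tag{3.1}$$

By the Cauchy–Schwarz inequality,

$$\|B_j-B_k\|^2\ge\mathcal I_0\beta_j^2\qquad(j\in T,\ k\notin T). \tag{3.2}$$

Relations (3.1) and (3.2) do not require equal signals.

### 3.1 No Feedback

If every $C_j$ is zero, then

$$n^*=\frac1{b^2}\max\Big[\frac{\{g(p-s)+g(s)\}^2}{\mathcal I_1},\ \frac{g(s)^2}{\mathcal I_0}\Big]. \tag{3.3}$$

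Protection is free, in the sense that $n^*=n_S$, if and only if $s=1$ or

$$\frac{\mathcal I_1}{\mathcal I_0}\le\Big[1+\Big\{\frac{\log(p-s)}{\log s}\Big\}^{1/2}\Big]^2 .$$

This always holds when $s\le p/2$ and $\mathcal I_1\le4\mathcal I_0$.

### 3.2 Least Favorable Feedback

By (3.2), $n^*\le\{g(p-s)+g(s)\}^2/(\mathcal I_0b^2)$ for every pattern of feedback. Equality holds when $B_j=\beta_jM$ for all $j$, and this feedback is local if $b=O(u)$. The trusted equations therefore determine the worst case.

For instance, take $m=10$, $\Gamma=I_m$, $s\le p/2$, and an exchangeable correlation matrix $\Sigma$ with correlation $0.7$. Then $\mathcal I_0=10$ and $\mathcal I_1=9/0.3+1/7.3\approx30.1$. Without feedback, the criterion asymptotically needs about one third of the worst-case number of clusters.

### 3.3 Feedback Through Some Inactive Covariates

Suppose that only $q\ge1$ covariates have feedback, and that all of them are inactive. A set $D$ in (2.6) either has at most $q$ elements or contains some $k$ with $B_k=0$. Hence

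$$n^*\le\frac1{b^2}\max\Big[\frac{\{g(p-s)+g(s)\}^2}{\mathcal I_1},\ \frac{\{g(q)+g(s)\}^2}{\mathcal I_0}\Big].$$

The smaller information is paired with $\log q$ in place of $\log p$, although neither $q$ nor the affected covariates are known.

## 4. Conclusion

Moment conditions that may be false can be used for model selection without testing them. With many covariates, the inactive ones themselves trace out the region to be discarded.

Protection is proved for smooth links, correlated covariates and arbitrary feedback. Optimality among all protected selectors is proved only in the Gaussian model of Assumption 4. We have not optimized the sparsity condition, which comes from the pilot step. The results are asymptotic, and the bound (2.4) decays slowly, so a finite-sample calibration of $h$ is needed for routine use. Growing cluster sizes and optimality for correlated covariates remain open.

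## APPENDIX

The letters $c$ and $C$ denote positive constants that may change between lines. We use the Bernstein, Hoeffding, symmetrization and Efron–Stein inequalities as given in Boucheron, Lugosi and Massart (2013). The last states that a function $f$ of independent variables satisfies $\mathrm{Var}f\le\sum_iE(f^{(i)}-f)_+^2$. Here $f^{(i)}$ is computed after replacing the $i$th variable by an independent copy.

**Proof of Lemma 1.** Assumption 1 gives $s\omega^2u^{1/2}\to0$. Hence

$$s^2\lambda\to0,\qquad s\lambda=o(u^{1/2}),\qquad u^{1/2}s\lambda=o(h). \tag{A.1}$$

With probability tending to one,

$$\Big|n_0^{-1}\sum_{i\le n_0}\sum_tX_{it}\epsilon_{it}\Big|_\infty\le\frac\lambda2,\qquad \max_t|\hat H_t(\beta)-H_t|_\infty\le\lambda,\qquad \max_{t,j}n_0^{-1}\sum_{i\le n_0}|X_{itj}|^3\le C .$$

The first two bounds follow from Bernstein's inequality, because $(\log p/n_0)^{1/2}=o(\lambda)$ and $\lambda\to0$. For the third, truncate the covariates at $C\log^{1/2}(np)$ and apply Hoeffding's inequality. We work on this event. Hölder's inequality gives

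$$|\hat H_t(b)-H_t|_\infty\le\lambda+C|b-\beta|_1\quad\text{for all }b. \tag{A.2}$$

Assumption 3 implies $\lambda_{\min}(H_t)\ge1/K$. Let $|z|_1=r=8Ks\lambda$. We have $|\beta+z|_1-|\beta|_1\ge r-2s^{1/2}|z|$. By Taylor's theorem and (A.2), the Lasso objective at $\beta+z$ exceeds its value at $\beta$ by at least

$$\frac{\lambda r}2-2\lambda s^{1/2}|z|+\frac{|z|^2}{2K}-C(\lambda+r)r^2\ \ge\ 2Ks\lambda^2-Cs^3\lambda^3 .$$

This is positive for large $n$. By convexity, $\tilde\beta$ exists and $|\tilde\beta-\beta|_1\le r$.

By (A.1) and (A.2), $H_t^{-1}e_j$ is feasible in the definition of $\theta_{jt}$. Therefore

$$|\theta_{jt}|_1\le|H_t^{-1}e_j|_1\le K,\qquad |H_t\theta_{jt}-e_j|_\infty\le2u^{1/2}. \tag{A.3}$$

Condition on the pilot sample. Any $a^TX_{it}$ has sub-Gaussian norm at most $K|a|_1$. Both factors of $\xi_{ij}[t,t']$ therefore have bounded sub-Gaussian norms, and their product has bounded sub-exponential norm.

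Truncate $|\xi_{ij}-\zeta_j|^2$ at $C\log^2(np)$. For large $C$, the expected remainders sum to $o(1)$ over $j$. Hoeffding's maximal inequality then bounds the expectation in (a) by $C+Cu\log^2(np)=O(1)$.

For (b), put $z=\beta-\tilde\beta$. Using $E(X_{it}\epsilon_{it})=0$ and the Lipschitz property of $\mu'$,

$$\zeta_j[t,t]=\theta_{jt}^TH_t(z+\tilde\beta_je_j)+O\{|z|_1(|z|_1+|\tilde\beta_j|)\}.$$

The $j$th coordinate of $z+\tilde\beta_je_j$ is $\beta_j$. By (A.1) and (A.3), the right side equals $\beta_j+O\{u^{1/2}(s\lambda+|\beta_j|)\}$, which is $\beta_j+o(h+|\beta_j|)$. □

**Proof of Lemma 2.** Put $\delta=h/9$. We may assume $0<v\le\delta$, since otherwise the claim is trivial. The map $\Pi$ is 1-Lipschitz, and $E|\xi_{1j}-\zeta_j|^2\le Nv^2$ for every $j$.

*Step 1: the distance to the nearest sample mean is concentrated.* For fixed $x$, let $f_x=\min_j|\Pi Z_j-x|$, and let $k$ be the first minimizer. Replacing observation $i$ by an independent copy $\xi_i'$ increases $f_x$ by at most $|\xi_{ik}'-\xi_{ik}|/N$. The index $k$ is independent of $\xi_i'$. The Efron–Stein inequality gives

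$$\mathrm{Var}f_x\le N^{-2}E\sum_i\big(|\xi_{ik}-\zeta_k|^2+Nv^2\big)\le2v^2 .$$

If $f_x'$ is an independent copy of $f_x$, then $\mathrm{Var}f_x=E(f_x-f_x')_+^2$. Hence

$$\delta^2\Pr(f_x>4\delta)\Pr(f_x\le3\delta)\le2v^2. \tag{A.4}$$

*Step 2: there are few types of path.* Let $\Pi'$ clip coordinates to $[-2R,2R]$. Take a $\delta$-net of the cube $[-2R,2R]^d$ and a $\delta$-net of the ball of radius $R$. They can be chosen so that there are at most $C_d(R/h)^{2d}$ pairs $(a,y)$ with $a$ in the first net and $y$ in the second. Say that $j$ has *type* $(a,y)$ if

$$|Z_j-\zeta_j|\le R,\qquad |\Pi'\zeta_j-a|\le\delta,\qquad |Z_j-\zeta_j-y|\le\delta .$$

We have $\Pi(\zeta+z)=\Pi(\Pi'\zeta+z)$ whenever $|z|\le R$. So an index of type $(a,y)$ satisfies

$$\big|\Pi\{\zeta_j+\tau(Z_j-\zeta_j)\}-x_\tau\big|\le2\delta,\qquad x_\tau=\Pi(a+\tau y),\quad 0\le\tau\le1. \tag{A.5}$$

Symmetrization and Hoeffding's maximal inequality give $E\max_j|Z_j-\zeta_j|\le C_dv(\log2q)^{1/2}$. Thus every index has a type, except with probability at most $C_dv(\log 2q)^{1/2}/R$.

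Call a type *common* if the probability that some index has it is at least $2v/\delta$. The probability that any other type occurs is at most $C_d(R/h)^{2d}v/\delta$.

*Step 3: the path of a common type is occupied.* Fix a common type and $\tau\in[0,1]$. Let $F$ be the event that the type occurs, and on $F$ let $k$ be the first index having it. Keep each observation independently with probability $\tau$, and otherwise replace it by an independent copy. The new sample means $(Z_j^\tau)_j$ have the same joint law as $(Z_j)_j$.

Given the original sample, $Z_k^\tau$ is an average of independent vectors, with mean $\zeta_k+\tau(Z_k-\zeta_k)$. Its total conditional variance is at most

$$N^{-2}\sum_i\{\tau|\xi_{ik}-\zeta_k|^2+(1-\tau)Nv^2\}.$$

The integral of this quantity over $F$ is at most $v^2$. So the probability that $F$ occurs and $Z_k^\tau$ is farther than $\delta$ from its conditional mean is at most $v^2/\delta^2$. By (A.5) and the equality in law,

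$$\Pr(f_{x_\tau}\le3\delta)\ge2v/\delta-v^2/\delta^2\ge v/\delta .$$

Now (A.4) gives $\Pr(f_{x_\tau}>4\delta)\le2v/\delta$.

*Step 4: the chain.* Apply the last bound to every common type and to $\lceil R/\delta\rceil+1$ equally spaced values of $\tau$ from 0 to 1. Outside an event of probability at most (2.4), every index has a common type. Moreover, each corresponding $x_\tau$ is within $4\delta$ of some clipped sample mean.

For an index $j$, list these sample means as $\tau$ decreases from 1 to 0. Consecutive points $x_\tau$ are within $\delta$ of each other, so consecutive members of the list are within $9\delta=h$. By (A.5), the first member is within $6\delta$ of $\Pi Z_j$, and the last is within $6\delta$ of $\Pi\zeta_j$. □

**Proof of Theorem 1.** Condition on a pilot sample as in Lemma 1, and apply Lemma 2 to the indices outside $T$. Here $v=O(n^{-1/2})$ and $R/h=\omega^2$. The bound (2.4) is

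$$O\{\omega^{4d+3}(\log p)^{-1/2}+\omega^{-1}\}=o(1).$$

For $j\notin T$, Lemma 1(b) gives $|\zeta_j^0|\le h$ for large $n$. The last member of the chain of $j$ is therefore a seed, and $j\notin\hat S$. This proves the first assertion.

If $G(T)>h$, then $T\subseteq\hat S$. If $\hat S=T$, then $G(T)>h$. The second assertion follows. □

**Proof of Theorem 2.** By Theorem 1, it suffices to show that $G(T)>h$ with probability tending to one. Dropping coordinates can only reduce distances, so we keep those in $J$ and omit the superscript. Condition on a pilot sample for which Lemma 1 and (i)–(iii) hold.

Bernstein's inequality gives $\max_j|Z_j-\zeta_j|\le Cu$ with probability tending to one. Let $a$ be a unit vector, $|\beta_j|\le R$ and $0<x\le C(\log p)^{1/2}$. Since $\log p=o(n)$ and $n_1/n\to1$, the same inequality and (ii) give

$$\Pr\{n^{1/2}a^TL(Z_j-\zeta_j)>x\}\le\exp[-\{1-o(1)\}x^2/2].$$

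Fix $\alpha>0$ and a nonempty set $A$ of such indices. Take $x=g(|A|)+\alpha(\log p)^{1/2}/2$. Sum the bound over $A$ and over a sufficiently fine fixed net of unit vectors. This gives

$$\max_{j\in A}|L(Z_j-\zeta_j)|\le n^{-1/2}g(|A|)+\alpha u, \tag{A.6}$$

with failure probability at most $Cp^{-c}$, uniformly in $A$.

By (i), all inactive indices have $|Z_k|\le Cu$, and so are not clipped. If $j\in T$ and $|\zeta_j|>C_1u$ for a large constant $C_1$, then $\Pi Z_j$ is farther than $h$ from all of them. The remaining active indices are not clipped either. By Lemma 1(b), they have $|\beta_j|=O(u)$, so (ii) applies to them.

The vectors $L\zeta_j$ of these remaining indices and of the inactive indices lie in a ball of radius $Cu$. Divide this ball into a bounded number of cells of diameter at most $\alpha u$. Let $A$ be the remaining active indices in one cell, and $D$ the inactive indices in one cell. Inequality (A.6) holds for all these sets simultaneously, with probability tending to one. For $j\in A$ and $k\in D$, condition (iii) then gives

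$$|L(Z_j-Z_k)|\ge(\varepsilon-4\alpha)u .$$

Take $\alpha=\varepsilon/8$. Since $L$ is bounded and $h=o(u)$, no edge joins $T$ to its complement.

An active index with $|\zeta_j^0|>C_1u$ is not a seed. Group the other active indices into cells according to $L_0\zeta_j^0$. The analogue of (A.6) and the second part of (iii) give $|L_0Z_j^0|\ge(\varepsilon-2\alpha)u$. These indices are not seeds either, and $G(T)>h$. □

**Proof of Corollary 1.** Take $L_0=a^T/\sigma_0$. For (a), let $J$ be the trusted coordinates and $L=L_0$. For (b), add the specified coordinate to $J$, and let $L$ extract it and divide it by $\sigma_1$. In both cases $b\ge cu$. The factor $1+\varepsilon$ therefore absorbs the errors in the means and leaves the additive margin required in (iii), with a smaller constant. Conditions (i) and (ii) follow from Lemma 1(b) and the hypotheses. □

**Proof of Theorem 3(a).** Here $H_t=I$. By (A.3), $|\theta_{jt}|_1\le1$, and the $j$th coordinate of $\theta_{jt}$ is at least $1-2u^{1/2}$. Hence $|\theta_{jt}-e_j|_1\le4u^{1/2}$.

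For fixed $j$, put $z=\beta-\tilde\beta+\tilde\beta_je_j$. Then $z_j=\beta_j$ and $|z-\beta_je_j|_1\le Cs\lambda$. The vector of partial residuals is

$$\eta_i+\sum_k(C_k+z_kI_m)X_i^{(k)} .$$

It follows that

$$\zeta_j[t,t']=\sum_k(\theta_{jt'})_k\{(C_k+z_kI_m)\Gamma\}_{tt'}=(B_j\Gamma)_{tt'}+O\{u^{1/2}(u+s\lambda+|\beta_j|)\}.$$

By (A.1), the error is $o(u+|\beta_j|)$. Let $J$ be the $m^2$ coordinates in (2.2). Then condition (i) of Theorem 2 holds, after enlarging $K$.

If $|\beta_j|\le R$, then $\xi_{ij}^J-\eta_iX_i^{(j)T}$ tends to zero in mean square, uniformly in $j$. This uses $R\to0$ and $\sum_k|C_k|^2\to0$. The entries of $\Sigma^{-1/2}\eta_iX_i^{(j)T}\Gamma^{-1/2}$ are uncorrelated with unit variance. The diagonal of $\eta_iX_i^{(j)T}$ has covariance $\Sigma\circ\Gamma$. So for any fixed $\alpha\in(0,1)$, condition (ii) holds with

$$L\xi=(1-\alpha)\,\mathrm{vec}(\Sigma^{-1/2}\xi\,\Gamma^{-1/2}),\qquad L_0=(1-\alpha)(\Sigma\circ\Gamma)^{-1/2}.$$

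The eigenvalues of $\Sigma\circ\Gamma$ lie in $[1/K,K]$, so $\mathcal I_0$ is bounded away from zero and infinity. By (3.2) and $|\beta_j|\ge u/K$, uniformly over $j\in T$ and $k\notin T$,

$$|L(\zeta_j^J-\zeta_k^J)|=\{1-\alpha+o(1)\}\|B_j-B_k\|,\qquad |L_0\zeta_j^0|=\{1-\alpha+o(1)\}\mathcal I_0^{1/2}|\beta_j| .$$

Both quantities are at least $cu$. For small $\alpha$, the hypothesis $\liminf n/n^*>1$ therefore gives (iii). □

**Proof of Theorem 3(c).** For some $\varepsilon\in(0,1)$ and all large $n$, there are sets $A$ and $D$ with

$$n^{1/2}\max_{j\in A,k\in D}\|B_j-B_k\|\le(1-\varepsilon)\{g(|A|)+g(|D|)\}. \tag{A.7}$$

We first find an exchange of two labels that raises the likelihood. The matrices indexed by $A\cup D$ lie in a set of diameter $O(u)$. Fix a small $\alpha>0$. By the pigeonhole principle, there are $A'\subseteq A$ and $D'\subseteq D$, each indexing a set of $\|\cdot\|$-diameter at most $\alpha u$, such that

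$$g(|A'|)+g(|D'|)\ge g(|A|)+g(|D|)-O(1).$$

Let $\Delta_0=B_{j_0}-B_{k_0}$ for a fixed pair in $A'\times D'$. By (3.2), $cu\le\|\Delta_0\|\le Cu$.

Let $j\in A'$, $k\in D'$ and $\Delta=B_j-B_k$. Exchanging $B_j$ and $B_k$ changes the log likelihood by

$$\sum_i\eta_i^T\Sigma^{-1}\Delta(X_i^{(k)}-X_i^{(j)})-\frac12\sum_i\big|\Sigma^{-1/2}\Delta(X_i^{(k)}-X_i^{(j)})\big|^2. \tag{A.8}$$

Since $\log p=o(n)$, the subtracted term is $n\|\Delta\|^2\{1+o_p(1)\}$, uniformly in $j$ and $k$. Put

$$W_l=n^{-1/2}\sum_i\Sigma^{-1/2}\eta_iX_i^{(l)T}\Gamma^{-1/2}.$$

The first term of (A.8) is $n^{1/2}\langle\Sigma^{-1/2}\Delta\Gamma^{1/2},W_k-W_j\rangle$. Given the $\eta_i$, the $W_l$ are independent centered Gaussian matrices with a common covariance. This covariance tends in probability to the identity. In particular, $\max_l|W_l|\le C(\log p)^{1/2}$ with probability tending to one.

Choose $k\in D'$ to maximize $\langle\Sigma^{-1/2}\Delta_0\Gamma^{1/2},W_k\rangle$, and $j\in A'$ to minimize it. The maximum of $l$ independent standard normal variables is $g(l)+O_p(1)$, uniformly in $l\ge1$. Also $\|\Delta-\Delta_0\|\le2\alpha u$. So (A.8) is at least

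$$n^{1/2}\|\Delta_0\|\big\{g(|A|)+g(|D|)-n^{1/2}\|\Delta_0\|\big\}-C\alpha\log p-o_p(\log p),$$

where $C$ does not depend on $\alpha$. By (A.7), the first term is at least $\varepsilon n\|\Delta_0\|^2\ge c\varepsilon\log p$. For small $\alpha$, some exchange therefore multiplies the likelihood by at least $p^{c}$, with probability tending to one.

For a relabeling $\pi$, let $f_\pi$ be the density of the data and $T_\pi$ the true model. Fix the data and the output $S$ of the selector. Consider those $\pi$ with $T_\pi=S$ for which exchanging an active label with an inactive one multiplies $f_\pi$ by at least $p^c$. Map each of them to the relabeling $\pi'$ produced by one such exchange.

This map is injective, because the two exchanged labels form the symmetric difference of $S$ and $T_{\pi'}$. The sum of $f_\pi$ over these $\pi$ is thus at most $p^{-c}\sum_{\pi'}f_{\pi'}$. Integrating and dividing by $p!$ bounds the average probability of success by $p^{-c}+o(1)$. □

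**Proof of Theorem 3(b).** By part (c), after passing to subsequences we may assume that some $A\subseteq T$ satisfies

$$n\mathcal I_0\max_{j\in A}\beta_j^2\le2(1-\varepsilon)^2\log|A| \tag{A.9}$$

for a fixed $\varepsilon\in(0,1)$. Since $|\beta_j|\ge u/K$, we have $|A|\to\infty$. Also $|\beta_j|=O(u)$ on $A$. The argument below applies to every sequence of labelings, and hence to the average over labelings.

Let $P$ be the true law. For $j\in A$, define $P_j$ by replacing $B_j$ with $B_j-\beta_jM$ and $\Sigma$ with $\Sigma-\beta_j^2M\Gamma M^T$. By (3.1), covariate $j$ is inactive under $P_j$, and its feedback matrix is $O(u)$. Every sequence of these laws satisfies Assumptions 1 and 4. A protected selector therefore has

$$\max_{j\in A}P_j(j\in\check S)\to0. \tag{A.10}$$

Regard $\eta_i=Y_i-\sum_kB_kX_i^{(k)}$, with the original matrices, as a function of the data. Under $P_j$, the vectors $\eta_i$ and $X_i^{(j)}$ keep their marginal laws, and the pair is independent of the other trajectories. They are now correlated, with canonical correlations $\rho_1,\dots,\rho_m$ satisfying

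$$\sum_t\rho_t^2=\|\beta_jM\|^2=\mathcal I_0\beta_j^2=o(1).$$

Let $\Lambda_j=dP_j/dP$. Under $P$ and given the $\eta_i$, the variables $\Lambda_j$, $j\in A$, are independent with mean one. Under $P_j$, $\log\Lambda_j$ has mean $-\frac n2\sum_t\log(1-\rho_t^2)$ and variance $n\sum_t\rho_t^2$. By (A.9) and Chebyshev's inequality,

$$\max_{j\in A}P_j(\Lambda_j>|A|^{1-\varepsilon})\to0 .$$

We finish with the truncated second moment method (Ingster and Suslina, 2003). Put

$$\bar\Lambda=|A|^{-1}\sum_{j\in A}\Lambda_j\,1\{\Lambda_j\le|A|^{1-\varepsilon}\}.$$

Under $P$, we have $E(\bar\Lambda\mid\eta)\le1$, $E\bar\Lambda\to1$ and $E\,\mathrm{Var}(\bar\Lambda\mid\eta)\le|A|^{-\varepsilon}$. Hence $E|\bar\Lambda-1|\to0$. By (A.10),

$$P(\check S=T)\le E[\bar\Lambda\,1\{\check S=T\}]+o(1)\le|A|^{-1}\sum_{j\in A}P_j(j\in\check S)+o(1)\to0 .\qquad\square$$
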